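# Asymptotically Optimal Guard Estimators for Symmetric Unimodal Densities: The Price of High Breakdown under Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

The guard estimator clips the sample mean to a short interval around the median. It is unbiased and consistent under symmetry and has breakdown point $1/2-1/n$ for even $n$, but its efficiency has been assessed only by simulation. This article finds the smallest asymptotic mean squared error of any monotone, affine equivariant estimator with a prescribed breakdown point. It also constructs a new guard estimator that attains this bound without knowing the density. The results cover every bounded, symmetric, unimodal density with a finite moment of some positive order, and breakdown points bounded away from zero.

The first-order trade-off occurs entirely at breakdown points $1/2-c/\sqrt n$. Unless the median is already first-order optimal, a finer result holds: the new estimator secures a fraction tending to one of the largest possible improvement on the median, even at breakdown points within $O(1/n)$ of $1/2$. For Gaussian data the original guard has limiting efficiency $2/\pi$. At the same breakdown point, and for even $n$, the new estimator's improvement on the median is asymptotically 50% larger.

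KEYWORDS: GUARD ESTIMATOR, MEASURE OF LOCATION, BREAKDOWN, EFFICIENCY, MULTISCALE MEANS

## 1 Introduction

Anyone summarising a sample $X=(X_1,\dots,X_n)$ by one number faces a familiar choice. The mean $\bar X$ is efficient for Gaussian data, whereas the median survives gross errors in almost half of the observations. Nason (n.d.) proposed to combine their merits through

$$\operatorname{guard}(X)=\operatorname{median}(g_-,\bar X,g_+).$$

For even $n$ the guard values are $g_-=(X_{(n/2-1)}+X_{(n/2)})/2$ and $g_+=(X_{(n/2+1)}+X_{(n/2+2)})/2$, where the $X_{(i)}$ are the order statistics. For odd $n$ they are the two neighbours of the median.

For $n$ a power of two, Nason proves that guard is the median of the multiscale means of the sorted data (his Theorem 2). He shows that it is unbiased and mean-square consistent for continuous symmetric densities with finite mean (his Proposition 2), and that its breakdown point is $1/2-1/n$ (his Theorem 3). His simulations suggest that, for small to moderate $n$, it nearly matches the better of the mean and the median.

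This article replaces consistency at one breakdown point by asymptotic optimality over a whole range of them. Our estimator keeps the median-of-three form:

$$G_k(X)=\operatorname{median}\{X_{(k)},\,T(X),\,X_{(n+1-k)}\}.\tag{1}$$

Here $k/n$ is the required breakdown point, and $T$ is a new function of the multiscale means. For the densities described in the abstract, Theorem 1 shows that $G_k$ is asymptotically best among all monotone, affine equivariant estimators with that breakdown point. The competitors include guard, trimmed means, the Hodges–Lehmann estimator and estimators designed with knowledge of the density.

**Example 1 (Gaussian).** At breakdown point $1/2-c/\sqrt n$ the best limiting efficiency is 64% for $c=0$, 89% for $c=1/4$ and 98% for $c=1/2$. It is 100% exactly when $c\to\infty$. The estimator $G_k$ attains each of these values, and guard belongs to the case $c=0$. For unit variance and even $n$, guard reduces the mean squared error of the median by asymptotically $3.02\,n^{-3/2}$. At the same breakdown point $G_k$ reduces it by $4.53\,n^{-3/2}$, which is best possible.

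Earlier work concerns the two ends of this range. Bassett (1991) showed that monotonicity, equivariance and 50% breakdown single out the median. At the other end, van Eeden (1970), Stone (1975) and Laha (2021) attain the Fisher bound for unknown symmetric densities, under various conditions. Feng et al. (2024) identify the best variance among convex M-estimators and attain it with an estimated loss. Wang and Gao (2026) obtain optimal finite-sample rates, up to constants, for symmetric log-concave and related densities. These adaptive procedures are not required to be monotone in the data. Pensia et al. (2022) clip an estimator to central order statistics in a heteroscedastic problem. We know of no earlier result giving the optimal risk at breakdown point $1/2-c/\sqrt n$, or the optimal improvement on the median at guard's breakdown point.

Section 2 defines the estimator, and Section 3 gives its breakdown point and cost. Section 4 contains the main theorem, and Section 5 discusses its scope. Proofs are in the appendices.

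## 2 The Adaptive Guard Estimator

### 2.1 Measures of Location

We use a finite-sample form of the axioms of Bickel and Lehmann (1975).

**Definition 1.** A *measure of location* is a function $S:\mathbb R^n\to\mathbb R$ that is nondecreasing in each coordinate and satisfies $S(uX+v)=uS(X)+v$ for all real $u,v$. Its *breakdown point* is the smallest fraction of observations whose replacement can make $|S|$ unbounded. Write $\mathcal M_{n,k}$ for the measures of location with breakdown point at least $k/n$.

### 2.2 The New Estimator

**Definition 2 (Multiscale means).** For $n\ge2$, let $m$ be the largest power of two not exceeding $n/\log_2n$. Put

$$c_i=m\int_{(i-1)/m}^{i/m}X_{(\lceil nu\rceil)}\,du,\qquad i=1,\dots,m.$$

When $n$ is a power of two, the $c_i$ form one level of Haar father coefficients of the sorted data.

**Definition 3 (Adaptive guard).** Let $\Psi$ be the set of odd nondecreasing functions $\psi:\mathbb R\to[-1,1]$, and write $g_\psi=2\psi-\psi^2$. Define

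$$\hat D(\theta)=\sup_{\psi\in\Psi}\frac1m\sum_{i=1}^m g_\psi(c_i-\theta),\qquad L(X)=\sup\{\theta:\hat D(\theta)>n^{-1/4}\},$$

and $T(X)=\{L(X)-L(-X)\}/2$. For $1\le k\le(n+1)/2$ the *adaptive guard* $G_k$ is given by (1).

**Remark 1.** The statistic $\hat D(\theta)$ measures the evidence that $\theta$ lies below the centre, so $T$ is the midpoint of a deliberately wide confidence interval. Estimation by inverting a test goes back to Hodges and Lehmann (1963); see also Schuster and Narvarte (1973). Related tests that optimise over cones of scores or alternatives appear in Behnen and Neuhaus (1989) and Dykstra et al. (1995).

## 3 Properties of the Adaptive Guard

### 3.1 Breakdown Point

The following fact is essentially known. See Bassett (1991) and, for population functionals, He (2027, Proposition 1).

**Lemma 1.** *Let $1\le k\le(n+1)/2$. A measure of location $S$ belongs to $\mathcal M_{n,k}$ if and only if $X_{(k)}\le S(X)\le X_{(n+1-k)}$ for all $X$.*

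**Proposition 1.** *For all $n\ge2$ and $1\le k\le(n+1)/2$, we have $G_k\in\mathcal M_{n,k}$. For iid data from a symmetric distribution with finite mean, $G_k$ is unbiased.*

Both are proved in Appendix A.

### 3.2 Computational Effort

**Proposition 2.** *Count arithmetic operations, comparisons and integer parts at unit cost. Then $G_k$ can be computed from sorted data in $O(n)$ operations, and from any data in $O(n\log n)$. For iid data with bounded density and finite mean, the expected total cost can be made $O(n)$.*

Appendix B gives the algorithm.

## 4 Efficiency at a Given Breakdown Point

### 4.1 The Limit Law

**Assumption A.** The $X_i-\mu$ are iid with a bounded even density $f$ that is nonincreasing on $[0,\infty)$, and $E|X_1|^\alpha<\infty$ for some $\alpha>0$.

Neither continuity nor finite Fisher information is assumed. The normal, Cauchy, double exponential and uniform densities all qualify. We take the upper semicontinuous version of $f$, put $f_0=f(0)=f(0+)$, and let $F$ be its distribution function.

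**Definition 4.** Let $H$ be the least concave majorant of $h=f\circ F^{-1}$ on $(0,1)$. Put $I=\int_0^1H'(u)^2du$ if $H(0+)=0$, and $I=\infty$ otherwise. When $I<\infty$, put $\psi^*=-H'\circ F$.

These are the antitonic information and, up to sign, the projected score of Feng et al. (2024). For log-concave $f$ we have $H=h$, and $I$ is the Fisher information. In general $H$ is symmetric with maximum $H(1/2)=f_0$. The Cauchy–Schwarz inequality therefore gives

$$\rho^2:=\frac1{4f_0^2}-\frac1I\ge0,$$

with equality exactly when $H(u)=2f_0\min(u,1-u)$. We take $\rho\ge0$.

**Proposition 3.** *Under Assumption A,*

$$\sqrt n\,(T-\mu)=\frac1{I\sqrt n}\sum_{i=1}^n\psi^*(X_i-\mu)+o_P(1),$$

*where the leading term is zero if $I=\infty$. Moreover, for some $C$ and all large $n$,*

$$P(\sqrt n\,|T-\mu|>t)\le Ct^{-4},\qquad 0<t\le n^{3/8}.$$

Appendix C contains the proof.

Let $Z\sim N(0,1/I)$ and $\zeta\sim N(0,1)$ be independent, and put $W=Z+\rho\zeta$. These represent the limits of $T$ and of the median, through $Z$ and $W$ respectively. For $a\in[0,\infty]$ define

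$$\xi_a=\operatorname{median}(W-a,Z,W+a),\qquad v(a)=E\xi_a^2=\frac1I+E(\rho|\zeta|-a)_+^2.$$

The function $v$ decreases continuously from $1/(4f_0^2)$ to $1/I$. If $\rho>0$, then

$$v(0)-v(a)\sim\sqrt{8/\pi}\,\rho a\qquad(a\downarrow0).\tag{2}$$

### 4.2 Optimality of the Adaptive Guard

Write $\operatorname{MSE}(S)=E(S-\mu)^2$, let $\operatorname{med}$ denote the sample median, and put

$$R_n(k)=\inf_{S\in\mathcal M_{n,k}}\operatorname{MSE}(S).$$

The infimum is taken separately for each $f$.

**Theorem 1.** *Suppose Assumption A holds. Let $k=k_n\le n/2$ satisfy $\liminf k_n/n>0$, and put*

$$a_n=\frac{n+1-2k_n}{2f_0\sqrt n}.$$

*(i) Both $n\operatorname{MSE}(G_k)$ and $nR_n(k)$ equal $v(a_n)+o(1)$.*

*(ii) If $\rho>0$, then*

$$\operatorname{MSE}(\operatorname{med})-\operatorname{MSE}(G_k)\ \sim\ \operatorname{MSE}(\operatorname{med})-R_n(k)\ \sim\ \frac{v(0)-v(a_n)}n.$$

*(iii) If $a_n\to a\in[0,\infty]$, then $\sqrt n(G_k-\mu)$ converges in distribution to $\xi_a$. Every sequence $S_n\in\mathcal M_{n,k_n}$ satisfies*

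$$\liminf_n P(\sqrt n\,|S_n-\mu|>t)\ge P(|\xi_a|>t)\qquad\text{for all }t>0.$$

The proof occupies Appendix D.

**Remark 2.** Part (ii) goes beyond part (i) when $a_n\to0$. It applies even to $k=n/2$ for even $n$, where the breakdown point is $1/2$ and so exceeds that of guard.

**Remark 3.** When $\rho>0$, the limiting variance $1/I$ is attainable if and only if $\sqrt n(1/2-k/n)\to\infty$. For example, $k=\lceil n/2-\sqrt{n\log n}/4\rceil$ attains it, has asymptotic breakdown point $1/2$, and leaves nothing for the user to choose.

### 4.3 Comparison with the Original Guard

By Lemma 1, the breakdown point of guard corresponds to $k=\lceil n/2\rceil-1$.

**Corollary 1.** *Under Assumption A, $n\operatorname{MSE}(\operatorname{guard})\to1/(4f_0^2)$. Suppose also that $\rho>0$ and $\sigma^2=\operatorname{var}X_1<\infty$. Put*

$$\kappa=\frac{E|X_1-\mu|}{2f_0},\qquad\rho_1=\frac{v(0)-\kappa}{\{v(0)-2\kappa+\sigma^2\}^{1/2}}.$$

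*Then $\rho_1\le\rho$ and, for $k=\lceil n/2\rceil-1$,*

$$n^{3/2}\{\operatorname{MSE}(\operatorname{med})-\operatorname{MSE}(\operatorname{guard})\}=\sqrt{8/\pi}\,\rho_1/f_0+o(1),$$

$$n^{3/2}\{\operatorname{MSE}(\operatorname{med})-\operatorname{MSE}(G_k)\}=d\sqrt{8/\pi}\,\rho/f_0+o(1),$$

*where $d=1$ for odd $n$ and $d=3/2$ for even $n$.*

This is proved in Appendix E. For the standard normal, $I=1$ and $\rho_1=\rho=(\pi/2-1)^{1/2}$, which gives the figures in Example 1.

## 5 Discussion and Questions

**Remark 4.** The trade-off needs both monotonicity and scale equivariance. Clipping $T$ to the median plus or minus the median absolute deviation retains affine equivariance. Clipping it to the median plus or minus one retains monotonicity. Either estimator has the breakdown point of the median and equals $T$ with probability tending to one.

**Remark 5.** Guard takes linear time in the worst case, whereas we prove only expected linear time for $G_k$ on unsorted data. Theorem 1 concerns a fixed density as $n\to\infty$ and does not rank the estimators in small samples.

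**Remark 6.** Part (ii) excludes $\rho=0$, which occurs for the double exponential. There the median is already first-order optimal. We leave open the optimal risk for symmetric densities that are not unimodal.

## A Proofs of Lemma 1 and Proposition 1

Let $S\in\mathcal M_{n,k}$, and let $1_A$ be the indicator vector of a set of $k-1$ indices. For $y>0$,

$$S(X+y1_A)\ge X_{(1)}+yS(1_A).$$

The left side is bounded in $y$, so $S(1_A)\le0$. For arbitrary data, let $A$ index the $k-1$ largest observations. Then $X\le X_{(n+1-k)}+y1_A$ coordinatewise for large $y$, whence $S(X)\le X_{(n+1-k)}$. Reflection gives the lower bound. Conversely, after $k-1$ replacements both order statistics remain within the range of the original data. This proves Lemma 1.

Each $g_\psi=1-(1-\psi)^2$ is nondecreasing with values in $[-3,1]$. Hence $\hat D(\theta)$ is nonincreasing in $\theta$ and nondecreasing in every observation. It equals 1 for $\theta<c_1$ and 0 for $\theta\ge c_m$. Thus $L$ is finite and monotone. Since $\Psi$ is invariant under positive rescaling of the argument, $L(uX+v)=uL(X)+v$ for $u>0$.

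It follows that $T$ and $G_k$ are measures of location, and Lemma 1 gives $G_k\in\mathcal M_{n,k}$. For symmetric data $G_k-\mu$ is symmetric, and it is integrable because $|G_k|\le\max_i|X_i|$. ∎

## B Proof of Proposition 2

For $r\ne0$ we have $g_\psi(r)=1-\{\operatorname{sgn}r-\psi(|r|)\}^2$. The maximiser in $\hat D(\theta)$ is therefore the positive part of the isotonic regression of $\operatorname{sgn}(c_i-\theta)$ on $|c_i-\theta|$. A merge followed by pooling adjacent violators finds it in $O(m)$ operations.

The signs and the ordering change only at the averages $(c_i+c_j)/2$. So $L$ is the smallest such average $w$ with $\hat D(w+)\le n^{-1/4}$. An entry of given rank in an $m\times m$ matrix with sorted rows and columns can be selected in $O(m)$ operations (Frederickson and Johnson, 1984). Binary search over ranks finds $L$ in $O(m\log m)=O(n)$ operations.

It remains to sort the data. Radix sort the keys $\lfloor n^5(X_i-X_{(1)})/(X_{(n)}-X_{(1)})\rfloor$ in base $n$, and use mergesort if two coincide. A finite mean makes the range at most $n^2$, and a bounded density makes every gap at least $n^{-3}$, except with probability $O(1/n)$. The keys are then distinct, so the expected cost is $O(n)$. ∎

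## C Proof of Proposition 3

From now on $\mu=0$, and $C$ denotes constants independent of $n$. In this appendix $\|\cdot\|$ is the $L^2(F)$ norm, $P\phi=E\phi(X_1)$, and $P_n$ is the empirical measure.

### C.1 The population criterion

For $\delta\ge0$ let $D(\delta)=\sup_{\psi\in\Psi}Eg_\psi(X_1+\delta)$. This function is nondecreasing and $4f_0$-Lipschitz, with $D(0)=0$. Helly's selection theorem provides a maximiser $\psi_\delta$. Put $u_\delta=\psi_\delta(\cdot+\delta)$ and $g_\delta=2u_\delta-u_\delta^2$.

The function $u_\delta$ is the projection of the constant 1 onto a convex set. Consequently

$$Eg_\psi(X_1+\delta)\le D(\delta)-\|\psi(\cdot+\delta)-u_\delta\|^2,\qquad\psi\in\Psi.\tag{3}$$

Truncating a function $\psi$ to $[-1,1]$ cannot decrease $2\psi-\psi^2$. Hence no positive multiple of $\psi_\delta$ improves on $\psi_\delta$, which gives

$$Pu_\delta=\|u_\delta\|^2=D(\delta).\tag{4}$$

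**Lemma 2.** *As $\delta\downarrow0$ through points of differentiability, $(\sqrt D)'(\delta)\to\sqrt I$. If $I<\infty$, then $D(\delta)\sim I\delta^2$ and $g_\delta/\delta\to2\psi^*$ in $L^2(F)$ as $\delta\downarrow0$ without restriction.*

*Proof.* Put $\chi=f(2\delta)/f_0$, which tends to 1, and $e_r(x)=\operatorname{sgn}(x)1\{|x|>r\}$. Outside a countable set, every bounded odd nondecreasing function has the form $\int_0^Ae_{r(s)}ds$, where $A$ is its supremum and $r\ge0$ is nondecreasing. Also

$$Ee_r(X_1+\delta)=F(r+\delta)-F(r-\delta).$$

*Step 1: $\liminf D(\delta)/\delta^2\ge I$.* Let $H^\varepsilon$ be the least concave majorant of $h1_{[\varepsilon,1-\varepsilon]}$ on $[0,1]$. It vanishes at 0 and 1 and is affine near them. The finite measure $-d(H^\varepsilon)'$ is carried by $\{H^\varepsilon=h\}$. Integration by parts shows that $\phi=-(H^\varepsilon)'\circ F$ satisfies

$$\int f\,d\phi=\|\phi\|^2=\int_0^1\{(H^\varepsilon)'\}^2=:I^\varepsilon.$$

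Write $\phi=\int_0^Ae_{r(s)}ds$, so that $I^\varepsilon=2\int_0^Af(r(s))ds$. For small $\delta$, the function $\psi=\delta\int_0^Ae_{(r(s)-\delta)_+}ds$ lies in $\Psi$. By unimodality,

$$E\psi(X_1+\delta)\ge2\delta^2\int_0^Af(\max\{r(s),\delta\})ds\ge\chi\delta^2I^\varepsilon.$$

Bounded convergence gives $E\psi^2(X_1+\delta)/\delta^2\to I^\varepsilon$. Thus $\liminf D(\delta)/\delta^2\ge I^\varepsilon$.

As $\varepsilon\downarrow0$, $H^\varepsilon$ increases to $H$ and the derivatives converge almost everywhere. If $\liminf I^\varepsilon$ is finite, the bound $H^\varepsilon(u)\le(uI^\varepsilon)^{1/2}$ forces $H(0+)=0$. Fatou's lemma now gives $\liminf I^\varepsilon\ge I$.

*Step 2: the maximiser when $I<\infty$.* We have $P\psi^*=0$ and $E[\psi^*(X_1);X_1>x]=H(F(x))\ge f(x)$. For bounded nondecreasing $\phi$ and $t<t'$, Fubini's theorem gives

$$0\le E\phi(X_1+t')-E\phi(X_1+t)=\int_t^{t'}\!\!\int f(x-y)\,d\phi(x)\,dy\le\int_t^{t'}E[\psi^*(X_1)\phi(X_1+y)]\,dy.\tag{5}$$

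Let $\beta=\sup_{0\le t\le\delta}\|\psi_\delta(\cdot+t)\|$ and $\eta_K=\|\psi^*1\{|\psi^*|>K\}\|$. Apply (5) to $\psi_\delta$, then to $(\psi_\delta)_+^2$ and $-(\psi_\delta)_-^2$. Using (4) and $|\psi_\delta|\le1$, we obtain

$$D(\delta)\le\int_0^\delta E[\psi^*(X_1)\psi_\delta(X_1+t)]\,dt\le\delta\sqrt I\,\beta,\qquad\beta^2\le D(\delta)+\delta(K\beta^2+\eta_K\beta).\tag{6}$$

Therefore $\beta(1-K\delta)\le\delta(\sqrt I+\eta_K)$. Since $K$ is arbitrary, $\beta\le\delta\{\sqrt I+o(1)\}$. Together with Step 1, this gives $D(\delta)\sim I\delta^2$.

By (6), some $t_\delta\in[0,\delta]$ satisfies

$$\|\psi_\delta(\cdot+t_\delta)/\delta-\psi^*\|^2\le\beta^2/\delta^2-2D(\delta)/\delta^2+I\to0.$$

The functions are monotone. So they converge at every continuity point of $\psi^*$ in $\{0<F<1\}$, even after a shift that tends to zero. Hence $u_\delta/\delta\to\psi^*$ almost surely. The norms converge by (4), so the convergence also holds in $L^2(F)$. Since $|u_\delta|\le1$ and $\psi^*$ is odd almost everywhere,

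$$g_\delta/\delta\to2\psi^*\ \text{ in }L^2(F),\qquad P(u_\delta|u_\delta|)=o(\delta^2).\tag{7}$$

Finally, use $\psi_\delta$ as a competitor at $\delta-\varepsilon$, apply (5), and let $\varepsilon\downarrow0$. This yields

$$D'(\delta)\le\sqrt I\,\|g_\delta\|=2I\delta\{1+o(1)\}.\tag{8}$$

*Step 3: a lower bound on $D'$.* Write $\psi_\delta=\int_0^Ae_{r(s)}ds$ with $A\le1$, and abbreviate $r(s)$ to $r$. Then

$$D(\delta)=\int_0^A\{2(1-s)F(\delta-r)-2(1+s)F(-\delta-r)\}\,ds.$$

For $0<\varepsilon\le\delta$, form a competitor at $\delta+\varepsilon$ by replacing $r$ with $(r-\varepsilon)_+$. The first argument of $F$ rises by $\varepsilon+\min(\varepsilon,r)$, and the second falls by $\varepsilon-\min(\varepsilon,r)$. All points traversed have modulus at most $\max(r-\delta,2\delta)$, so $f\ge\chi f((r-\delta)_+)$ there. Hence

$$\begin{aligned}D'(\delta)&\ge4\chi\int_0^A(1-s)f((r-\delta)_+)\,ds\\&\ge\frac{2\chi}\delta\int_0^A(1-s)\{F(r+\delta)-F(r-\delta)\}\,ds=\frac\chi\delta\{2D(\delta)-P(u_\delta|u_\delta|)\}.\end{aligned}$$

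If $I<\infty$, then (7) and (8) give $D'(\delta)\sim2I\delta$, as required. If $I=\infty$, then (4) gives $D'\ge\chi D/\delta$. So $(\sqrt D)'\ge\chi\sqrt D/(2\delta)$, which tends to infinity by Step 1. ∎

### C.2 The empirical criterion

We first show that

$$\sup_{\delta\ge0}|\hat D(-\delta)-P_ng_\delta|\le\mathcal E_n,\qquad(E\mathcal E_n^4)^{1/4}=o(n^{-5/8}).\tag{9}$$

Divide the line into $J=\lceil n^{1/3}\rceil$ intervals of equal $F$-probability, with counts $N_j$. Let $\tilde P$ have density $JN_j/n$ with respect to $F$ on the $j$th interval. Let $\omega$ be the Kolmogorov distance between $P_n$ and $\tilde P$, and put $Q=J\sum_j(N_j/n-1/J)^2$.

The Dvoretzky–Kiefer–Wolfowitz inequality implies that the sixteenth moment of a Kolmogorov statistic based on $N$ observations is at most $CN^{-8}$. Apply this within each interval, conditionally on the counts. Binomial moment bounds then give

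$$E\omega^{16}\le CJn^{-16}EN_1^8\le CJ^{-7}n^{-8},\qquad(EQ^4)^{1/4}\le CJ/n.$$

Thus $\omega$ and $Q$ have $L^4$ norms $O(n^{-31/48})$ and $O(n^{-2/3})$.

Each $c_i$ lies in the range of the empirical quantile function over its block. So the empirical law of the $c_i$ is within Kolmogorov distance $1/m$ of $P_n$. The expectations of a monotone $[-3,1]$-valued function under two laws differ by at most four times their Kolmogorov distance.

For $\psi\in\Psi$ put $r=\|\psi(\cdot+\delta)-u_\delta\|$. Then $\|g_\psi(\cdot+\delta)-g_\delta\|\le4r$. By (3) and Cauchy–Schwarz,

$$\tilde P\{g_\psi(\cdot+\delta)-g_\delta\}\le-r^2+4r\sqrt Q\le4Q.$$

This proves (9) with $\mathcal E_n=4Q+8(\omega+1/m)$.

Put $\lambda=n^{-1/8}$. By Lemma 2, for large $n$ and $|s|\le n^{3/8}/2$ there is a unique $\delta_s$ with $\sqrt{D(\delta_s)}=\lambda-s/\sqrt n$. Uniformly in this range,

$$\sqrt n(\delta_0-\delta_s)=s\{I^{-1/2}+o(1)\}.\tag{10}$$

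By (9),

$$\frac{\sqrt n}{2\lambda}\{\hat D(-\delta_s)-\lambda^2\}=-s+\frac{s^2}{2\lambda\sqrt n}+V_n(s),\tag{11}$$

where $V_n(s)$ differs from $\sqrt n(P_n-P)g_{\delta_s}/(2\lambda)$ by $o(1)$ in $L^4$, uniformly in $s$. Since $|g_{\delta_s}|\le3$ and $\|g_{\delta_s}\|\le3\sqrt{D(\delta_s)}\le9\lambda/2$, we have $EV_n(s)^4\le C$.

The quadratic term in (11) is at most $|s|/4$. Moreover,

$$\{L>-\delta_s\}\subseteq\{\hat D(-\delta_s)>\lambda^2\}\subseteq\{L\ge-\delta_s\}.\tag{12}$$

For $s>0$, Markov's inequality applied at $s$ and $-s$ shows that

$$\sqrt n\,|L+\delta_0|\le s\{I^{-1/2}+o(1)\}$$

with probability at least $1-Cs^{-4}$. The same holds for $L(-X)$, and $\delta_0$ cancels in $T$. This proves the tail bound, and also the expansion when $I=\infty$.

If $I<\infty$, let $Z_n=\sqrt nP_n\psi^*/I$. For fixed $s$, Lemma 2 gives $V_n(s)=\sqrt I\,Z_n+o_P(1)$. The sequence $Z_n$ is tight. Applying (10)–(12) on arbitrarily fine finite grids of $s$ gives $\sqrt n(L+\delta_0)=Z_n+o_P(1)$. For the sample $-X$ the leading term is $-Z_n$. Subtracting completes the proof. ∎

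## D Proof of Theorem 1

By passing to subsequences, we may assume $a_n\to a\in[0,\infty]$. Put $b_n=a_n$ if $a=0$ and $\rho>0$, and $b_n=1$ otherwise.

### D.1 Reduction to a band

Let $N(x)=\#\{i:X_i>x\}$ and $B_x=\{k\le N(x)\le n-k\}$. Fix $t>0$ and put $x=t/\sqrt n$. Every estimator $S$ with values in $[X_{(k)},X_{(n+1-k)}]$ satisfies

$$P(S>x)=P\{N(x)>n-k\}+q_n(S,t),\qquad q_n(S,t)=P(B_x,\ S>x).\tag{13}$$

Similarly,

$$P(\xi_a>t)=P(W>t+a)+q(a,t),\qquad q(a,t)=P(Z>t,\ |W-t|\le a).\tag{14}$$

By the central limit theorem, the first term in (13) converges to the first term in (14). We will prove, for every sequence $S_n\in\mathcal M_{n,k}$, that

$$q_n(G_k,t)=q(a_n,t)+o(b_n),\qquad q_n(S_n,t)\ge q(a_n,t)-o(b_n).\tag{15}$$

The band may have probability of order $n^{-1/2}$, so weak convergence alone is not enough. Monotonicity supplies the extra precision. Let $p_W$ be the density of $W$.

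**Lemma 3.** *Fix $t\ne0$. For each $n$ let $V=(V_1,\dots,V_n)$ be iid, with $\sqrt n\{1/2-P(V_1>0)\}\to f_0t$. Let $N$ count the positive $V_i$, and let $A_n\subseteq\mathbb R^n$ be an increasing Borel set. Suppose that*

$$\Big(1_{A_n}(V),\ \frac{N-n/2}{f_0\sqrt n}\Big)\to(1\{Z'>t\},\ W-t)$$

*in distribution, where $(Z',W)$ is centred Gaussian. Then*

$$P(V\in A_n,\ k\le N\le n-k)=P(Z'>t,\ |W-t|\le a_n)+o(1).$$

*If $a=0$ and $\operatorname{var}(Z'-W)>0$, the error is $o(a_n)$.*

*Proof.* The first assertion follows from weak convergence.

For the second, put $\pi_n(j)=P(V\in A_n\mid N=j)$. Replacing a randomly chosen nonpositive coordinate by an independent positive draw couples the conditional laws for $j$ and $j+1$. Hence $\pi_n$ is nondecreasing.

For $\varepsilon>0$ and large $n$, every $\pi_n(j)$ with $k\le j\le n-k$ therefore lies between the conditional probabilities of $A_n$ given that $(N-n/2)/(f_0\sqrt n)$ belongs to $[-2\varepsilon,-\varepsilon]$ and to $[\varepsilon,2\varepsilon]$.

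The function $\pi(w)=P(Z'>t\mid W=w)$ is continuous at $w=t$. This is clear when the conditional variance is positive. Otherwise $Z'=cW$ with $c\ne1$, and $ct\ne t$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$ shows that $\pi_n(j)\to\pi(t)$ uniformly in the band.

The band contains $2a_nf_0\sqrt n$ integers. By the binomial local limit theorem, each has probability $\{p_W(t)+o(1)\}/(f_0\sqrt n)$, uniformly. Both sides therefore equal $2a_n\{p_W(t)\pi(t)+o(1)\}$. ∎

On $B_x$ we have $G_k>x$ if and only if $T>x$. Also

$$\frac{N(x)-n/2}{f_0\sqrt n}=\frac{\sum_i\operatorname{sgn}X_i}{2f_0\sqrt n}-t+o_P(1).$$

When $I<\infty$, $E[\psi^*(X_1)\operatorname{sgn}X_1]=2H(1/2)=2f_0$. By Proposition 3, $\sqrt nT$ and the normalised count thus converge jointly to $(Z,W-t)$, and this also holds for $I=\infty$. Lemma 3 with $V_i=X_i-x$ and $A_n=\{T>0\}$ proves the first half of (15).

### D.2 The lower bound

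If $I=\infty$, then $q=0$ and the second half of (15) is trivial. Suppose $I<\infty$. We reduce estimation to testing two shifts, as in Huber (1968), after passing to a less spread distribution, as in Lehmann (1988).

Fix $\eta>0$ and put $H_\eta=\min\{(1+\eta)H,f_0\}$. Define $F_\eta$ by

$$F_\eta^{-1}(u)=\int_{1/2}^u\frac{dw}{H_\eta(w)}.$$

Its density $f_\eta=H_\eta\circ F_\eta$ is even, log-concave and absolutely continuous. It is positive precisely on an interval $(-b,b)$ with $b\le\infty$, and $f_\eta(0)=f_0$. Its Fisher information $I_\eta=\int_0^1H_\eta'^2$ is finite and tends to $I$ as $\eta\downarrow0$. Because $H_\eta$ is flat near $1/2$, we have $I_\eta>4f_0^2$.

Write $X_i=\gamma(Y_i)$, where $\gamma=F^{-1}\circ F_\eta$ and the $Y_i$ are iid from $F_\eta$. The map $\gamma$ is odd and locally Lipschitz, and almost everywhere

$$\gamma'(y)=\frac{H_\eta}{h}(F_\eta(y))\ge\min\Big\{1+\eta,\ \frac{f_0}{f(\gamma(y))}\Big\}.$$

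Equality holds near zero, and the right side is even and nondecreasing in $|y|$. Put $\tau=\gamma^{-1}(x)$, so that $\tau\sim x$. For large $n$ it follows that

$$\gamma(y+2\tau)-\gamma(y)\ge\gamma(\tau)-\gamma(-\tau)=2x\tag{16}$$

whenever $y$ and $y+2\tau$ lie in $(-b,b)$.

Let $P_\pm$ be the laws of the vectors $Y\pm\tau$, and let $B$ be the set of $y\in\mathbb R^n$ with between $k$ and $n-k$ positive coordinates. Define

$$\varphi(y)=1\{S_n(\gamma(y+\tau))>x\}$$

if $y+\tau\in(-b,b)^n$, where $\gamma$ acts coordinatewise, and $\varphi(y)=1$ otherwise. Then $\varphi(Y-\tau)=1\{S_n(X)>x\}$. By (16), monotonicity and equivariance, $\varphi(Y+\tau)\ge1\{S_n(X)>-x\}$. The events $Y\mp\tau\in B$ are $B_{\pm x}$. Hence

$$P(B_{-x},S_n>-x)-P(B_x,S_n>x)\le\int_B\varphi\,d(P_+-P_-).\tag{17}$$

The set $\{S_n=x\}$ meets each line in direction $(1,\dots,1)$ once, so it has probability zero. By symmetry, the left side of (17) equals $P(B_x)-2q_n(S_n,t)$.

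Let $\ell(y)=\log\{f_\eta(y-\tau)/f_\eta(y+\tau)\}$ for $|y|<b-\tau$, extended by $+\infty$ on the right and $-\infty$ on the left. Log-concavity makes $\ell$ nondecreasing. Put $A_n=\{\sum_i\ell(y_i)>0\}$, where a sum containing $-\infty$ is read as $-\infty$. This set is increasing. The density of $P_+-P_-$ is nonnegative on $A_n$ and nonpositive elsewhere. Thus

$$P(B_x)-2q_n(S_n,t)\le P_+(B\cap A_n)-P_-(B\cap A_n).\tag{18}$$

We use the standard likelihood expansion for an absolutely continuous density with finite Fisher information (Hájek and Šidák, 1967, Chapter VI). With $\Delta_n=-n^{-1/2}\sum_i(f_\eta'/f_\eta)(y_i)$, it states that under the unshifted law

$$\sum_i\log\frac{f_\eta(y_i\mp\tau)}{f_\eta(y_i)}=\pm t\Delta_n-t^2I_\eta/2+o_P(1).$$

In particular $P_\pm$ are contiguous to the unshifted law, and $\sum_i\ell(y_i)=2t\Delta_n+o_P(1)$.

Let $(Z_\eta,W)$ and $q_\eta$ be defined like $(Z,W)$ and $q$, with $I_\eta$ in place of $I$. By Le Cam's third lemma, $\Delta_n/I_\eta$ and the normalised count of positive coordinates converge under $P_\pm$ to $(Z_\eta\pm t,W\pm t)$. Lemma 3 gives

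$$P_-(B\cap A_n)=q_\eta(a_n,t)+o(b_n),$$

$$P_+(B\cap A_n)=P(|W-t|\le a_n)-q_\eta(a_n,t)+o(b_n).$$

The binomial limit theorems also give $P(B_x)=P(|W-t|\le a_n)+o(b_n)$. Substitution in (18) yields $q_n(S_n,t)\ge q_\eta(a_n,t)-o(b_n)$.

It remains to remove $\eta$. If $b_n=1$, the ratio $\{q_\eta(a_n,t)-q(a_n,t)\}/b_n$ converges to $q_\eta(a,t)-q(a,t)$. If $b_n=a_n$, it converges to

$$2p_W(t)\{P(Z_\eta>t\mid W=t)-P(Z>t\mid W=t)\}.$$

Both limits vanish as $\eta\downarrow0$, the second because $\rho>0$ in that case. This proves (15). Part (iii) follows from (13)–(15) and symmetry.

### D.3 Moment bounds

Put $s(x)=2F(x)-1$. For some $\beta>0$,

$$1-s(x)^2\le(1+x^2)^{-\beta},\qquad x\ge0.\tag{19}$$

Indeed, $-\log\{1-s(x)^2\}/\log(1+x^2)$ tends to $4f_0^2$ at zero. It has lower limit at least $\alpha/2$ at infinity, and is bounded away from zero in between.

Chernoff's bound and (19) give

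$$P(\sqrt n\,|\operatorname{med}|>t)\le2(1+t^2/n)^{-\beta n/2}\le C(1+t^2)^{-2}$$

for large $n$. So $n\operatorname{med}^2$ is uniformly integrable, and $n\operatorname{MSE}(\operatorname{med})\to v(0)$.

Let $K_n=\max(|X_{(k)}|,|X_{(n+1-k)}|)$. Then $P(K_n>y)\le2^nP(|X_1|>y)^k$. Since $\liminf k/n>0$, it follows that $EK_n^8=O(1)$.

Let $\Delta=X_{(n+1-j)}-X_{(j)}$ with $j=\lceil n/2\rceil-1$. Except with exponentially small probability, both corresponding uniform order statistics lie in $[1/4,3/4]$, where $F^{-1}$ is Lipschitz. The moments of uniform spacings, and the eighth-moment bound on the exceptional event, give

$$E\Delta^4=O(n^{-4}).\tag{20}$$

Finally, suppose $a=0$, and write $s=s(x)$. For $j\ge k$,

$$P\{N(x)=j\}\le Cn^{-1/2}(1-s^2)^k(1+s)^{n-2k}\le Cn^{-1/2}(1-s^2)^{k/2}.$$

The last step holds because $-ks^2/2+(n-2k)s\le(n-2k)^2/(2k)$ is bounded. Summing over the band and using (19), we obtain for large $n$

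$$P(B_{t/\sqrt n})\le Ca_n(1+t^2)^{-2}\qquad\text{for all }t>0.\tag{21}$$

### D.4 Parts (i) and (ii)

The estimator $G_k$ lies between $T$ and the median. By Proposition 3, the variables $nG_k^2\,1\{\sqrt n|T|\le n^{3/8}\}$ are therefore uniformly integrable. The complementary event has probability $O(n^{-3/2})$. By Hölder's inequality, it contributes at most

$$Cn(EK_n^8)^{1/4}n^{-9/8}=o(1)$$

to $n\operatorname{MSE}(G_k)$. Part (iii) now gives $n\operatorname{MSE}(G_k)\to v(a)$. It also gives $\liminf n\operatorname{MSE}(S_n)\ge v(a)$, by Fatou's lemma. This proves (i). If $a>0$ and $\rho>0$, then $v(0)>v(a)$, and (ii) follows.

Now let $a=0$ and $\rho>0$. Let $M$ be the median for odd $n$, and one of the two middle order statistics, chosen by a fair coin, for even $n$. By (20),

$$n\{\operatorname{MSE}(M)-\operatorname{MSE}(\operatorname{med})\}=O(n^{-1})=o(a_n).$$

The local limit theorem gives

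$$q_n(M,t)=P\{n/2<N(x)\le n-k\}+\tfrac12P\{N(x)=n/2\}=P(0<W-t\le a_n)+o(a_n).$$

For $S\in\mathcal M_{n,k}$, symmetry and (13) give

$$n\{\operatorname{MSE}(M)-\operatorname{MSE}(S)\}=4\int_0^\infty t\{q_n(M,t)-q_n(S,t)\}\,dt.\tag{22}$$

Likewise, by (14),

$$v(0)-v(a_n)=4\int_0^\infty t\{P(0<W-t\le a_n)-q(a_n,t)\}\,dt.$$

After division by $a_n$, both integrands are dominated by $Ct(1+t^2)^{-2}$, the first by (21).

By (15) and dominated convergence, (22) equals $v(0)-v(a_n)+o(a_n)$ for $S=G_k$. By (15) and Fatou's lemma, it is at most $v(0)-v(a_n)+o(a_n)$ along any sequence $S_n\in\mathcal M_{n,k}$. Choose $S_n$ with $\operatorname{MSE}(S_n)\le R_n(k)+n^{-2}$. In view of (2), this proves (ii). ∎

## E Proof of Corollary 1

The first assertion follows from $|\operatorname{guard}-\operatorname{med}|\le\Delta$ and (20). The expansion for $G_k$ follows from Theorem 1(ii) and (2), since $a_n=d/(f_0\sqrt n)$.

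Let $C_j$ be the mean clipped to $[X_{(j)},X_{(n+1-j)}]$, where $d_j=(n+1)/2-j$ is positive and bounded. Let $Z'$ be the limit of $\sqrt n\bar X$. It has variance $\sigma^2$ and covariance $\kappa$ with $W$. Also $\operatorname{var}(Z'-W)>0$, because $X_1$ is not a multiple of its sign.

Lemma 3 and the argument from (22) apply with $\bar X$ in place of $T$. As $a\downarrow0$,

$$EW^2-E\operatorname{median}(W-a,Z',W+a)^2=2aE[W\operatorname{sgn}(W-Z')]+o(a)=\sqrt{8/\pi}\,\rho_1a+o(a).$$

Hence

$$n^{3/2}\{\operatorname{MSE}(\operatorname{med})-\operatorname{MSE}(C_j)\}=d_j\sqrt{8/\pi}\,\rho_1/f_0+o(1).\tag{23}$$

For odd $n$, guard is $C_j$ with $d_j=1$. This gives its expansion, and Theorem 1(ii) then forces $\rho_1\le\rho$.

For even $n$, guard equals $(C_{n/2}+C_{n/2-1})/2$ unless $\bar X\in[X_{(n/2-1)},X_{(n/2+2)}]$. That event has probability tending to zero, since $\operatorname{var}(Z'-W)>0$. All three estimators lie in this interval, whose length is $\Delta$ and whose endpoints are $O(n^{-1/2})$ in $L^2$. Hölder's inequality and (20) give

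$$\operatorname{MSE}(\operatorname{guard})=\tfrac12\{\operatorname{MSE}(C_{n/2})+\operatorname{MSE}(C_{n/2-1})\}+o(n^{-3/2}).$$

Averaging (23) over $d_j=1/2$ and $d_j=3/2$ completes the proof. ∎

## References

Bassett, G. W. (1991). Equivariant, monotonic, 50% breakdown estimators. *Amer. Statist.* **45**, 135–137.

Behnen, K. and Neuhaus, G. (1989). *Rank Tests with Estimated Scores and Their Application*. Teubner.

Bickel, P. J. and Lehmann, E. L. (1975). Descriptive statistics for nonparametric models II. Location. *Ann. Statist.* **3**, 1045–1069.

Dykstra, R., Kochar, S. and Robertson, T. (1995). Likelihood ratio tests for symmetry against one-sided alternatives. *Ann. Inst. Statist. Math.* **47**, 719–730.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Frederickson, G. N. and Johnson, D. B. (1984). Generalized selection and ranking: sorted matrices. *SIAM J. Comput.* **13**, 14–30.

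Hájek, J. and Šidák, Z. (1967). *Theory of Rank Tests*. Academic Press.

He, E. (2027). How many observations does a confidence interval need? arXiv:2612.40279.

Hodges, J. L. and Lehmann, E. L. (1963). Estimates of location based on rank tests. *Ann. Math. Statist.* **34**, 598–611.

Huber, P. J. (1968). Robust confidence limits. *Z. Wahrsch. Verw. Gebiete* **10**, 269–278.

Laha, N. (2021). Adaptive estimation in symmetric location model under log-concavity constraint. arXiv:2105.04287.

Lehmann, E. L. (1988). Comparing location experiments. *Ann. Statist.* **16**, 521–533.

Nason, G. P. (n.d.). Report on a new class of location measures, the guard estimator and multiscale variance stabilization. University of Bristol.

Pensia, A., Jog, V. and Loh, P.-L. (2022). Estimating location parameters in sample-heterogeneous distributions. *Inf. Inference* **11**, 959–1036.

Schuster, E. F. and Narvarte, J. A. (1973). A new nonparametric estimator of the center of a symmetric distribution. *Ann. Statist.* **1**, 1096–1104.

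Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3**, 267–284.

van Eeden, C. (1970). Efficiency-robust estimation of location. *Ann. Math. Statist.* **41**, 172–181.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
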